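\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On Prescribing a Linear Coding Rate of One Multiple-Unicast Network in Every Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every finite or co-finite set of primes is known to be the set of characteristics over which some multiple-unicast network supports a given linear coding rate. We show that, for asymptotically achievable real rates, one fixed network realizes every set of primes. More strongly, let $c$ be any function from the primes to $[0,1]$. Then the rates of all sessions but one can be fixed, independently of the field, so that the largest linear rate of the remaining session in characteristic $p$ is exactly $c(p)$. Two of the fixed rates are real numbers depending on $c$, and the others equal $1$. We also show that there is a constant $\nu$ such that every set of primes is the exact set of characteristics in which some linear rank inequality in $\nu$ variables, with real coefficients, is valid. The coefficients can be chosen to be integers if and only if the complement of the set is recursively enumerable.
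\end{abstract}

\section{Introduction}
Network coding, introduced in \cite{acly}, lets the nodes of a network combine the symbols they receive. For multicast networks, linear combinations suffice to reach the min-cut bound \cite{lyc}, and every characteristic serves equally well. For general networks, the linear capacity region depends on the finite field only through its characteristic \cite{cz}. A network therefore has one region for each prime, and it is natural to ask how these regions are related.

They need not be equal. The Fano and non-Fano networks separate characteristic $2$ from the odd characteristics \cite{insuff}. Every finite or co-finite set of primes is the set of characteristics in which some network is scalar linearly solvable \cite{poly}. The same holds for vector linear solutions of sum-networks \cite{raidey}. Das and Rai \cite{dr1} obtained these sets for multiple-unicast networks at every positive rational rate. In all these works a new network is built for each set.

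Upper bounds on linear rates come from linear rank inequalities, and these have a parallel history. The first characteristic-dependent inequalities concern the primes $2$ and $3$ \cite{bkl,dfz15}. Inequalities for all finite and co-finite sets were given in \cite{dr2,ps}, with a number of variables that grows with the set. For matroids, unusual characteristic sets are known for algebraic, multilinear and skew-linear representations \cite{eh,kpy,skew}. Those results concern the existence of exact representations.

Recently, Sun \cite{sun} proved that the linear rank cone on $20$ variables is not semialgebraic, and Chen \cite{chen} proved that validity of a linear rank inequality is undecidable. In \cite{univ} it is shown that every effectively closed convex subset of a simplex is the set of parameters for which some family of inequalities is valid. That construction works simultaneously over all fields.

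In this paper we prescribe a separate convex set for each characteristic, both for inequalities (Theorem~\ref{thm:ineq}) and for capacity regions (Theorem~\ref{thm:net}). The sets need only be cut out by a recursively enumerable list of rational half-spaces, which for networks must be downward closed. One choice of these sets gives the following results.
\begin{enumerate}
\item There is a single multiple-unicast network with the following property. For every function $c$ from the primes to $[0,1]$ there is a real number $t$ such that, for $z\in[0,1]$, the vector $(1,\ldots,1,t,1-t^2,z)$ lies in the linear capacity region in characteristic $p$ if and only if $z\le c(p)$. No computability assumption is made on $c$. In particular, every set of primes occurs (Theorem~\ref{thm:main}).
\item With a fixed number of variables, every set of primes is the validity set of a linear rank inequality with real coefficients. The validity sets of inequalities with integer coefficients are exactly the sets with recursively enumerable complement (Corollary~\ref{cor:ineq}).
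\item For each set of the latter kind and each positive rational $\frac kn$, some multiple-unicast network has linear capacity $\frac kn$ exactly in those characteristics, and smaller capacity in the others (Corollary~\ref{cor:cap}).
\end{enumerate}
Our network results concern asymptotic achievability, whereas \cite{dr1} concerns exact solutions at a finite block length.

The main tool is a finite system of matrix equations which sums an infinite series of kernel dimensions. Its terms test all primes at once. Several supporting ideas are borrowed. We encode matrices by the von Staudt construction (see \cite{kpy}), with a penalty and rounding step as in \cite{sun}. Discounting errors geometrically is used in \cite{chen}. Selecting a program through a few numerical parameters appears in \cite{chen,gauss}. Our test gadget adapts that of Dougherty and Zeger \cite{dz}.

The paper is organized as follows. Section~\ref{sec:pre} contains the definitions. Section~\ref{sec:mat} constructs the matrix equations. Sections~\ref{sec:ineq} and~\ref{sec:net} turn them into inequalities and networks. Section~\ref{sec:all} derives the three results above, and Section~\ref{sec:con} concludes.

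\section{Preliminaries}\label{sec:pre}
All fields are finite, and $\mathbb N$ contains $0$. A \emph{multiple-unicast network} $\mathcal N$ is a finite directed acyclic multigraph with unit capacity edges, together with a list of sessions. Each session has its own source and its own terminal. In a $(k_1,\ldots,k_m;n)$ \emph{fractional linear code} over $\F$, source $i$ generates a message in $\F^{k_i}$. Each edge carries a vector in $\F^n$ which is a linear function of the data available at its tail. The code is a \emph{solution} if every terminal recovers the message of its session.

The \emph{linear capacity region} $\mathcal R(\mathcal N,\F)$ is the closure of the set of vectors $(k_1/n,\ldots,k_m/n)$ of solutions. It is convex and downward closed in the nonnegative orthant. The \emph{linear capacity} is the largest $r$ with $(r,\ldots,r)\in\mathcal R(\mathcal N,\F)$.

For subspaces of a finite-dimensional space we write $H(A\mid B)=\dim(A+B)-\dim B$. A list of subspaces stands for its sum. A \emph{rank form} in $\nu$ variables is a linear combination of the dimensions of sums of $\nu$ subspaces. The inequality $L\ge0$ is \emph{valid} over $\F$ if it holds for all choices of subspaces over $\F$.

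A set is \emph{recursively enumerable} (r.e.) if a program lists its elements. Fix $d\ge0$ and an r.e.\ set $\mathcal L$ of pairs $(p,v)$, with $p$ prime and $v\in\mathbb Z^{d+1}$. Put
\[
K_p=\{x\in[0,1]^d:\ v_0+v_1x_1+\cdots+v_dx_d\ge0\ \text{ whenever }(p,v)\in\mathcal L\}.
\]
We call $(K_p)$ an \emph{effective family}. It is \emph{decreasing} if $v_1,\ldots,v_d\le0$ throughout $\mathcal L$. In that case each $K_p$ is downward closed.

The one substantial outside result that we use is the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat}. It states that every r.e.\ subset of $\mathbb N^j$ is the projection onto the first $j$ coordinates of $\{a\in\mathbb N^s:G(a)=0\}$, for some $s\ge j$ and some integer polynomial $G$.

\section{Matrix equations which test membership in a given convex set for each characteristic}\label{sec:mat}
Fix an effective family $(K_p)$. We first develop the summation device, and then apply it in two ways.

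\subsection{Equations which sum an infinite series of dimensions}
A \emph{tuple} $\bM=(X_1,\ldots,X_g)$ of size $|\bM|=n$ is a list of $n\times n$ matrices. Direct sums are taken componentwise, and similarity means simultaneous conjugation. Put $\dist(\bM,\bM')=\sum_i\rk(X_i-X_i')$ and $\nul X=\dim\ker X$.

A \emph{system} is a finite list of equations $R=0$, where each $R$ is an integer polynomial in noncommuting unknowns. An \emph{assignment} of size $n$ replaces the unknowns by $n\times n$ matrices. Its \emph{defect} is the sum of the ranks of the matrices $R$. Equations between block matrices are read block by block. Constants, including those in $O(\cdot)$, never depend on the field or on the assignment. Along a sequence, $o(n)$ denotes a quantity whose ratio to $n$ tends to zero.

A \emph{kernel function} has the form
\[
h(\bM)=\dim\bigcap_j\ker R_j(\bM)
\]
for finitely many integer polynomials $R_j$. It is additive on direct sums, invariant under similarity, and at most $|\bM|$. Changing the factors of each monomial one at a time shows that
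\[
|h(\bM)-h(\bM')|\le c_h\dist(\bM,\bM')
\]
for a constant $c_h$.

A \emph{substitution} $\sigma$ of size $\kappa$ replaces each $X_i$ by a $\kappa\times\kappa$ block matrix of integer polynomials in $X_1,\ldots,X_g$. Thus $|\sigma\bM|=\kappa|\bM|$. It preserves similarity, and it preserves direct sums up to similarity. There is also a constant $\lambda$ with $\dist(\sigma\bM,\sigma\bM')\le\lambda\dist(\bM,\bM')$.

For tuples $\bA,\bB$ of the same size, $\bA\simeq\bB$ abbreviates the equations
\[
TT'=I,\qquad TA_i=B_iT\quad(1\le i\le g)
\]
in new unknowns $T,T'$. If their defect is at most $\varepsilon$, then $T$ differs from an invertible matrix by rank at most $\varepsilon$. Hence
\begin{equation}\label{eq:sim}
\dist(\bA',\bB)\le(2g+1)\varepsilon\quad\text{for some $\bA'$ similar to $\bA$.}
\end{equation}

Given $\sigma$, fix an integer $\mu>\max(\kappa,\lambda)$. For tuples $\bM,\bO$ of the same size $n$, consider the system
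\begin{equation}\label{eq:fix}
\bO^{\oplus\mu}\ \simeq\ \bM^{\oplus(\mu-\kappa)}\oplus\sigma\bO .
\end{equation}

\begin{lemma}\label{lem:series}
(a) For each kernel function $h$ there is a constant $C_h$ such that every assignment of \eqref{eq:fix} with defect $\varepsilon$ satisfies
\[
\Bigl|h(\bO)-\Bigl(1-\frac\kappa\mu\Bigr)\sum_{j\ge0}\mu^{-j}h(\sigma^j\bM)\Bigr|\le C_h\varepsilon .
\]
(b) For every tuple $\bM_0$ and every $J\ge0$ there is an assignment with $\bM=\bM_0^{\oplus\mu^J}$ and defect $O((\kappa/\mu)^Jn)$, in which $\bO$ is a direct sum of copies of $\bM_0,\sigma\bM_0,\ldots,\sigma^J\bM_0$.
\end{lemma}
\begin{IEEEproof}
(a) The function $h_j=h\circ\sigma^j$ is additive and similarity invariant, with Lipschitz constant $c_h\lambda^j$. By \eqref{eq:sim},
\[
|\mu h_j(\bO)-(\mu-\kappa)h_j(\bM)-h_{j+1}(\bO)|\le c_h\lambda^j(2g+1)\varepsilon .
\]
Multiply by $\mu^{-j-1}$ and sum over $j$. The terms in $\bO$ telescope, and $\mu^{-j}h_j(\bO)\le(\kappa/\mu)^jn$ tends to zero. The errors are summable because $\lambda<\mu$.

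(b) Take
\[
\bO=\bigoplus_{j<J}(\sigma^j\bM_0)^{\oplus(\mu-\kappa)\mu^{J-1-j}}\ \oplus\ \sigma^J\bM_0 .
\]
Its size is $n=\mu^J|\bM_0|$. The two sides of \eqref{eq:fix} have the same summands, except that $(\sigma^J\bM_0)^{\oplus\kappa}$ on the left is replaced by $\sigma^{J+1}\bM_0$ on the right. These have size $\kappa^{J+1}|\bM_0|$. Let $T$ be a permutation matrix matching the common summands, and let $T'=T^{-1}$.
\end{IEEEproof}

For example, take one matrix $S$, with $\sigma S=S+I$ and $\bM=0$. In characteristic $p$, the nullity of $\bO$ is then $n(1-\mu^{-1})/(1-\mu^{-p})+O(\varepsilon)$. So one system already distinguishes all primes. We next attach weights to the terms of such a series.

\subsection{Polynomial weights}
\begin{lemma}\label{lem:dio}
There are $s$ and $Q_0,\ldots,Q_d\in\mathbb Z[a_1,\ldots,a_s]$ with the following property. Put $Q(a;x)=Q_0(a)+\sum_{i\ge1}x_iQ_i(a)$ for $x\in[0,1]^d$. Then $Q(a;x)\ge0$ for all $a\in\mathbb N^s$ with $a_1$ not prime, and
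\[
x\in K_p\iff Q(a;x)\ge0\ \text{ for all $a\in\mathbb N^s$ with $p\mid a_1$.}
\]
\end{lemma}
\begin{IEEEproof}
Put $v_i(a)=a_{2i+2}-a_{2i+3}$ for $0\le i\le d$. The set of $(a_1,\ldots,a_{2d+3})$ with $(a_1,v(a))\in\mathcal L$ is r.e., so it is the projection of the zero set of a polynomial $G$. Define
\[
Q_0=v_0+G^2\,(a_1+\cdots+a_s),\qquad Q_i=v_i\quad(i\ge1).
\]
If $G(a)\ne0$, then $Q(a;x)\ge0$ on the whole cube. If $G(a)=0$, then $a_1$ is prime and $Q(a;x)\ge0$ is one of the inequalities defining $K_{a_1}$. Every defining inequality occurs in this way.
\end{IEEEproof}

Write $\binom ae=\prod_j\binom{a_j}{e_j}$ and expand
\[
Q_i(a)=\sum_{e}q_{ie}\binom ae,\qquad q_{ie}\in\mathbb Z,
\]
where $e$ ranges over a finite box $\{0,\ldots,e_{\max}\}^s$. Let $\pi_j$ be the $j$th prime. The map $N(a)=\prod_j\pi_j^{a_j}$ is injective on $\mathbb N^s$. For a word $w$ over $\{1,\ldots,s\}$, let $a(w)$ be its vector of letter counts.

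We produce the binomial coefficients with \emph{marker matrices} $E_e$. Start with $E_0=D$ for some matrix $D$, and $E_e=I$ for $e\ne0$. The letter $j$ acts by
\begin{equation}\label{eq:mark}
E_e\longmapsto E_e\oplus E_{e-1_j},
\end{equation}
where $1_j$ is the $j$th unit vector, and $E_{e-1_j}$ means $I$ if $e_j=0$. After a word $w$, the matrix $E_e$ has $2^{|w|}$ diagonal blocks. By Pascal's rule, $\binom{a(w)}e$ of them are copies of $D$, and the others are $I$.

Both substitutions below have the form $\sigma=\sigma_1\oplus\cdots\oplus\sigma_s$. Thus $\sigma^l\bM$ is similar to $\bigoplus_{|w|=l}\sigma_w\bM$, where $\sigma_w$ is the composite along $w$. We write $J_N$ for the nilpotent Jordan block of size $N$.

\subsection{A matrix inequality which holds iff $x\in K_p$}
\begin{lemma}\label{lem:dual}
There are a system, integer combinations $F_0,\ldots,F_d$ of kernel functions, and a constant $C$ with the following properties. Let $\F$ have characteristic $p$, let $x\in[0,1]^d$, and put $F_x=F_0+\sum_{i\ge1}x_iF_i$.
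\begin{enumerate}
\item[(a)] If $x\in K_p$, every assignment with defect $\varepsilon$ has $F_x\ge-C\varepsilon$.
\item[(b)] If $x\notin K_p$, there is a sequence of assignments with defect $o(n)$ along which $F_x/n$ has a negative limit.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Use tuples $(X,Y,S,(E_e))$. Let $\sigma_j$ act on the markers by \eqref{eq:mark}, and on the other matrices by
\[
X\mapsto(X^{\pi_j})^{\oplus2},\qquad Y\mapsto Y^{\oplus2},\qquad S\mapsto(S+\delta_{j1}I)^{\oplus2}.
\]
The system is \eqref{eq:fix}, where $\bM$ is the following expression in one unknown $Z$:
\[
X=Y=Z,\qquad S=0,\qquad E_0=0,\qquad E_e=I\quad(e\ne0).
\]
With $a=a(w)$, each of the $2^{|w|}$ summands of $\sigma_w\bM$ has $X=Z^{N(a)}$, $Y=Z$ and $S=a_1I$.

Let
\[
m_Z(N)=2\nul Z^N-\nul Z^{N-1}-\nul Z^{N+1}.
\]
This is the number of blocks $J_N$ in $Z$, so it is nonnegative. Define
\[
h_{e,l}=\dim(\ker S\cap\ker E_e\cap\ker Y^lX),\qquad f_e=2h_{e,1}-h_{e,0}-h_{e,2}.
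\]
Then $f_e(\sigma_w\bM)$ equals $\binom ae m_Z(N(a)+1)$ if $p\mid a_1$, and equals zero otherwise. Set $F_i=\sum_eq_{ie}f_e(\bO)$. Lemma~\ref{lem:series}(a) gives, uniformly for $x\in[0,1]^d$,
\begin{equation}\label{eq:dual}
F_x=\Bigl(1-\frac\kappa\mu\Bigr)\sum_{w:\ p\mid a_1(w)}\mu^{-|w|}\,Q(a(w);x)\,m_Z\bigl(N(a(w))+1\bigr)+O(\varepsilon).
\end{equation}
If $x\in K_p$, all terms of the sum are nonnegative. This proves (a).

If $x\notin K_p$, choose $a$ with $p\mid a_1$ and $Q(a;x)<0$. Apply Lemma~\ref{lem:series}(b) to the tuple $\bM_0$ given by $Z=J_{N(a)+1}$, and let $J\to\infty$. Only the words with $a(w)=a$ contribute to \eqref{eq:dual}. Their total is a fixed negative multiple of $n$, and the defect is $o(n)$.
\end{IEEEproof}

\subsection{Equations which are approximately solvable iff $x\in K_p$}
\begin{lemma}\label{lem:primal}
Suppose that $(K_p)$ is decreasing. There is a system with distinguished unknowns $D_1,\ldots,D_d$ such that, for every field of characteristic $p$ and every $x\in[0,1]^d$, the following are equivalent.
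\begin{enumerate}
\item[(i)] $x\in K_p$.
\item[(ii)] There is a sequence of assignments with defect $o(n)$ and $\nul D_i\ge x_in-o(n)$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $C_k(X)$ be the $k\times k$ block matrix with identity blocks just below the diagonal, $X$ in the upper right corner, and zeros elsewhere. Its $k$th power is $X^{\oplus k}$, and its nullity is that of $X$. So $C_k(J_N)$ is similar to $J_{kN}$.

Use tuples $(X,S,(E_{ie}))$, with one set of markers for each $0\le i\le d$. Let $\sigma_j$ act by
\[
X\mapsto C_{\pi_j}(X)^{\oplus2},\qquad
S\mapsto(S+\delta_{j1}I)^{\oplus2\pi_j},\qquad
E_{ie}\mapsto E_{ie}^{\oplus\pi_j}\oplus E_{i,e-1_j}^{\oplus\pi_j}.
\]
Put $D_0=0$. Let $\bM$ be given by $X=S=0$, $E_{i0}=D_i$, and $E_{ie}=I$ for $e\ne0$. Write $a=a(w)$. By induction on $|w|$, the tuple $\sigma_w\bM$ is similar to a direct sum of $2^{|w|}$ tuples on $\F^n\otimes\F^{N(a)}$, each with
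\begin{equation}\label{eq:shape}
X=I\otimes J_{N(a)},\qquad S=a_1I.
\end{equation}
The marker $E_{ie}$ is $D_i\otimes I$ on $\binom ae$ of these summands, and is $I$ on the others.

Write $q_{ie}=q^+_{ie}-q^-_{ie}$ with positive integers $q^\pm_{ie}$. From the components of $\bO$ form the triples
\[
\bA^\pm=\bigoplus_{i,e}(X,S,E_{ie})^{\oplus q^\pm_{ie}} .
\]
Introduce unknown triples $\bB=(X_B,S_B,E_B)$ and $\bB'$, of sizes $|\bA^-|$ and $|\bA^+|$, and unknown matrices $\Phi,\Psi$. The system consists of \eqref{eq:fix} and
\begin{equation}\label{eq:slack}
\bA^+\oplus\bB\simeq\bA^-\oplus\bB',\qquad \Phi S_B+\Psi E_B=I .
\end{equation}

\emph{(ii) implies (i).} For a triple $(X,S,E)$, let $W$ be the largest $X$-invariant subspace of $\ker S\cap\ker E$. Then
\[
h_N:=\nul\,(X|_W)^N=\dim\{v:\ X^Nv=0,\ SX^lv=EX^lv=0\text{ for }0\le l<N\}
\]
is a kernel function. The function $g_N=2h_N-h_{N-1}-h_{N+1}$ counts the blocks $J_N$ in $X|_W$. Therefore
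\[
0\le g_N\le\dim(\ker S\cap\ker E).
\]

Pass to a subsequence on which $\nul D_i/n\to y_i\ge x_i$. Fix $a$ with $p\mid a_1$, and put $N=N(a)$. By \eqref{eq:shape}, the value of $g_N(X,S,E_{ie})$ on $\sigma_w\bM$ is $\binom ae\nul D_i$ if $a(w)=a$, and is zero otherwise. Lemma~\ref{lem:series}(a) now gives
\[
g_N(\bA^+)-g_N(\bA^-)=\gamma_a\,Q(a;y)\,n+o(n),\qquad
\gamma_a=\Bigl(1-\frac\kappa\mu\Bigr)\sum_{w:\ a(w)=a}\mu^{-|w|}>0 .
\]
By \eqref{eq:sim} and \eqref{eq:slack}, the left side equals $g_N(\bB')-g_N(\bB)+o(n)$. The last equation in \eqref{eq:slack} gives $g_N(\bB)=o(n)$. Hence $Q(a;y)\ge0$. By Lemma~\ref{lem:dio} we have $y\in K_p$, and so $x\in K_p$.

\emph{(i) implies (ii).} Choose a rational vector $y$ with $0\le y\le x$. Then $y\in K_p$. Let $\bM_0$ be given by diagonal $0/1$ matrices $D_i$ of some size $n_0$ and nullity $y_in_0$. Take the assignment of Lemma~\ref{lem:series}(b).

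Each summand $\sigma_w\bM_0$ of $\bO$ contributes to $\bA^\pm$ a direct sum of triples $(J_{N(a)},a_1I,\beta I)$ with $\beta\in\{0,1\}$. Call such a triple \emph{active} if its last two matrices vanish. If $p\nmid a_1$, none is active. If $p\mid a_1$, the number of active triples contributed to $\bA^+$ exceeds the number contributed to $\bA^-$ by $Q(a;y)n_0\ge0$. Thus, up to similarity,
\[
\bA^+=\bA_0\oplus\mathbf C\oplus\mathbf R^+,\qquad \bA^-=\bA_0\oplus\mathbf R^-,
\]
where $\mathbf R^\pm$ are sums of inactive triples.

Let $\mathbf P$ be the triple $(0,I,I)$ of size $|\bA_0|$. Put $\bB=\mathbf R^-\oplus\mathbf P$ and $\bB'=\mathbf C\oplus\mathbf R^+\oplus\mathbf P$. These have the required sizes, and $\bA^+\oplus\bB$ is similar to $\bA^-\oplus\bB'$. Also $\ker S_B\cap\ker E_B=0$, so suitable $\Phi,\Psi$ exist. Thus \eqref{eq:slack} holds exactly, and the total defect is $O((\kappa/\mu)^Jn)$. Finally let $y\to x$ and $J\to\infty$.
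\end{IEEEproof}

\section{A linear rank inequality valid iff its parameters belong to the set given for the characteristic}\label{sec:ineq}
We first simplify the systems. Add a symbol $1$ standing for $I$, an unknown $0$ with the equation $0=0+0$, and an unknown for each subexpression of the equations and kernel functions. A negative $Z=-X$ is defined by $0=Z+X$. Every equation now has the form $Z=XY$ or $Z=X+Y$. Every kernel function has the form $\dim\bigcap_{X\in\mathcal A}\ker X$ for a set $\mathcal A$ of symbols.

An old assignment extends to a new one with the same defect. Conversely, in a new assignment with defect $\varepsilon$, each added unknown is within rank $O(\varepsilon)$ of the expression it names. Lemmas~\ref{lem:dual} and~\ref{lem:primal} therefore hold for the simplified systems.

To such a system we attach subspace variables of two kinds. There are three \emph{axes} $V_1,V_2,V_3$. There are also \emph{points}: $U_X,U'_X,U''_X$ for every symbol $X$, including $1$, and one point $T$ for every equation $Z=X+Y$. Each point $P$ has a \emph{pivot} $V_P$, which is an axis, and a \emph{side} $V_P^\circ$, which is a sum of other axes.

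The \emph{model} of an assignment takes the axes to be the three coordinate copies of $\F^n$ in $\F^{3n}$. Its points are given in the following table, where $v$ ranges over row vectors.
\[
\begin{array}{c|c|c|c}
\text{point}&\text{pivot}&\text{side}&\text{model}\\\hline
U_X&V_1&V_2&\{(v,-vX,0)\}\\
U'_X&V_2&V_3&\{(0,v,-vX)\}\\
U''_X&V_1&V_3&\{(v,0,-vX)\}\\
T&V_1&V_2+V_3&\{(v,-vX,-vY)\}
\end{array}
\]
Consider the following inclusions:
\begin{align}
&V_2\subseteq U_1+V_1,\quad V_3\subseteq U'_1+V_2;\label{i1}\\
&U''_X\subseteq U_X+U'_1,\quad U''_X\subseteq U_1+U'_X&&\text{for each symbol }X;\label{i2}\\
&U''_Z\subseteq U_X+U'_Y&&\text{for each equation }Z=XY;\label{i3}\\
&T\subseteq U_X+V_3,\quad T\subseteq U''_Y+V_2,\quad U''_Z\subseteq T+U'_1&&\text{for each equation }Z=X+Y.\label{i4}
\end{align}
Let $\Delta$ be the sum of the following nonnegative integer rank forms:
\begin{enumerate}
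\item $\dim V_1+\dim V_2+\dim V_3-\dim(V_1+V_2+V_3)$;
\item $H(P\mid V_P,V_P^\circ)$, $H(V_P\mid P,V_P^\circ)$ and $\dim(P\cap V_P^\circ)$, for each point $P$;
\item $\dim(U_1\cap V_1)$ and $\dim(U'_1\cap V_2)$;
\item $H(A\mid B)$, for each inclusion $A\subseteq B$ in \eqref{i1}--\eqref{i4}.
\end{enumerate}
To the kernel function $h=\dim\bigcap_{X\in\mathcal A}\ker X$ we attach the rank form
\[
\hat h=\dim V_1-H\bigl((U_X)_{X\in\mathcal A}\mid V_1\bigr).
\]

\begin{lemma}\label{lem:round}
(a) In the model of an assignment, $\Delta$ equals the defect and $\hat h=h$.

(b) For arbitrary subspaces there is an assignment of size $\dim V_1+O(\Delta)$ and defect $O(\Delta)$ such that $h=\hat h+O(\Delta)$ for every such $h$.
\end{lemma}
\begin{IEEEproof}
(a) Only the terms from \eqref{i3} and from the last inclusion in \eqref{i4} can be nonzero. They equal $\rk(Z-XY)$ and $\rk(Z-X-Y)$. The conditional dimension in $\hat h$ is the dimension of the sum of the row spaces of the matrices in $\mathcal A$. This is $n-h$.

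(b) We modify the subspaces a bounded number of times. Each step adds or removes $O(\Delta)$ dimensions, where $\Delta$ denotes the original value. It therefore changes every term of the penalty, and every $\hat h$, by $O(\Delta)$.

First shrink $V_2$ and $V_3$ so that the axes are independent. Next replace each point $P$ by $P\cap(V_P\oplus V_P^\circ)$, and then by a complement, in this space, of its intersection with $V_P^\circ$. Now $P$ projects injectively into $V_P$, with image of codimension $H(V_P\mid P,V_P^\circ)=O(\Delta)$. Enlarge it to the graph of a linear map $V_P\to V_P^\circ$.

The maps with graphs $U_1$ and $U_1'$ have kernels of dimension $O(\Delta)$, by the terms in 3). They have cokernels of dimension $O(\Delta)$, by \eqref{i1}. So the dimensions of the axes differ by $O(\Delta)$. Add new independent directions to make these dimensions equal, and extend all maps by zero. Then change those two maps by rank $O(\Delta)$ to make them bijective, and choose bases in which both are $-I$.

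The points now have the form in the table, except that the matrices need not agree. Say $U_X,U'_X,U''_X$ carry $X,X',X''$, and $T$ carries a pair $(A,B)$. The terms from \eqref{i2}--\eqref{i4} are the ranks of
\[
X''-X,\qquad X''-X',\qquad Z''-XY',\qquad A-X,\qquad B-Y'',\qquad Z''-A-B .
\]
All are $O(\Delta)$. Hence the matrices $X$ form an assignment with defect $O(\Delta)$. For the modified subspaces $\hat h=h$, as in (a).
\end{IEEEproof}

\begin{theorem}\label{thm:ineq}
For every effective family $(K_p)$ there are integer rank forms $L_0,\ldots,L_d$ with the following property. For every field $\F$ of characteristic $p$ and every $x\in[0,1]^d$, the inequality
\[
L_0+x_1L_1+\cdots+x_dL_d\ge0
\]
is valid over $\F$ if and only if $x\in K_p$.
\end{theorem}
\begin{IEEEproof}
Use the simplified system of Lemma~\ref{lem:dual}. Obtain $\hat F_i$ from $F_i$ by replacing each $h$ with $\hat h$. By Lemmas~\ref{lem:dual}(a) and~\ref{lem:round}(b), there is an integer $C'$, independent of $\F$ and $x$, such that
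\[
\hat F_0+\sum_{i\ge1}x_i\hat F_i\ge-C'\Delta\qquad\text{whenever }x\in K_p .
\]
Put $L_0=\hat F_0+C'\Delta$, and $L_i=\hat F_i$ for $i\ge1$. The inequality is then valid for $x\in K_p$. For $x\notin K_p$, Lemma~\ref{lem:round}(a) shows that the models of the assignments in Lemma~\ref{lem:dual}(b) eventually violate it.
\end{IEEEproof}

\section{A multiple-unicast network achieving a rate vector iff it belongs to the set given for the characteristic}\label{sec:net}
Let $(K_p)$ be decreasing. Take the axes and points attached to the simplified system of Lemma~\ref{lem:primal}. We say that a node \emph{emits a signal} if it has one outgoing edge, whose head relays the content of that edge to all nodes using the signal. A source is joined directly to the nodes using its message.

A \emph{test} has an input signal $P_{\rm in}$ and a list $A$ of signals or messages. It consists of a new \emph{auxiliary} session with message $Z$, and the following nodes. One node receives $P_{\rm in}$ and $Z$, and emits $G$. A second node receives $G$ and $Z$, and emits the output $P_{\rm out}$. The terminal of $Z$ receives $G$ and $A$.

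The network $\mathcal N$ is built as follows.
\begin{enumerate}
\item There are three sessions with messages $V_1,V_2,V_3$, and $d$ sessions with messages $\Theta_1,\ldots,\Theta_d$.
\item For each point $P$, a node receives the messages in its pivot and side, and emits a signal $P$.
\item For $1\le i\le d$, a node receives $V_2$ and $\Theta_i$, and emits $W_i$. The terminal of $\Theta_i$ receives $W_i$ and $V_2$.
\item Each point $P$ passes through a chain of tests, one for each inclusion in \eqref{i2}--\eqref{i4} with left side $P$. The list of the test consists of the messages, and the signals from 2), named on the right side. The final output is called $P^*$. If there are no tests, $P^*=P$.
\item Each $V_j$ passes through a chain of tests, whose final output is the only input of the terminal of $V_j$. The lists are:
\begin{itemize}
\item $(P^*,V_P^\circ)$, for each point $P$ with pivot $V_j$;
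\item the right side of the inclusion in \eqref{i1} with left side $V_j$, if $j=2,3$;
\item $(W_i,U_{D_i})$ for $1\le i\le d$, if $j=1$.
\end{itemize}
\end{enumerate}
The lists feed only terminals, so $\mathcal N$ is acyclic. Each message has exactly one terminal. We order the sessions so that $\Theta_1,\ldots,\Theta_d$ come last.

\begin{theorem}\label{thm:net}
For every decreasing effective family $(K_p)$, the network $\mathcal N$ has the following property. For every field $\F$ of characteristic $p$ and every $x\in[0,1]^d$,
\[
(1,\ldots,1,x_1,\ldots,x_d)\in\mathcal R(\mathcal N,\F)\iff x\in K_p .
\]
\end{theorem}
\begin{IEEEproof}
\emph{Necessity.} Take a sequence of solutions, with block length $n$, whose rates tend to the given vector. By fixing some message coordinates to zero, we may assume that every message has length at most $n$. Identify each message or signal with the space of linear functionals of the messages that it carries. All these spaces have dimension at most $n$, and the messages are independent. A bar denotes the result of setting all auxiliary messages to zero.

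Consider a chain of tests with signals $P=P_0,G_1,P_1,\ldots,G_l,P_l$. Then
\[
P\supseteq\bar G_1\supseteq\bar P_1\supseteq\cdots\supseteq\bar P_l .
\]
We claim that
\begin{equation}\label{eq:chain}
\dim\bar P_l=n-o(n)\quad\Longrightarrow\quad H(P\mid\bar A)=o(n)\ \text{ for every list $A$ of the chain.}
\end{equation}
Fix one test, with message $Z$, middle signal $G$ and list $A$. Set all the other auxiliary messages to zero, and let $G'$ be the resulting signal. The list becomes $\bar A$, because it does not depend on $Z$. We have $G'+Z=\bar G+Z$, and decoding gives $Z\subseteq G'+\bar A$. Therefore
\[
\dim Z+\dim(\bar G+\bar A)=\dim(G'+\bar A)\le n+\dim\bar A .
\]
So $H(\bar G\mid\bar A)=o(n)$. By hypothesis $\bar G$ has codimension $o(n)$ in $P$, and \eqref{eq:chain} follows.

The hypothesis of \eqref{eq:chain} holds for the chains in 5), since their terminals decode. It follows that the terms of $\Delta$ from \eqref{i1} are $o(n)$, and that
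\begin{equation}\label{eq:got}
H(V_P\mid\overline{P^*},V_P^\circ)=o(n),\qquad H(V_1\mid W_i,U_{D_i})=o(n).
\end{equation}
As $V_P$ is independent of $V_P^\circ$, the first relation gives $\dim\overline{P^*}=n-o(n)$. So \eqref{eq:chain} applies to the chains in 4) as well. Hence the terms from \eqref{i2}--\eqref{i4} are $o(n)$.

Since $\overline{P^*}\subseteq P\subseteq V_P+V_P^\circ$, we also have $H(P\mid V_P,V_P^\circ)=0$ and $H(V_P\mid P,V_P^\circ)=o(n)$. Consequently
\[
\dim(P\cap V_P^\circ)=\dim P-H(P\mid V_P^\circ)\le n-\dim V_P+o(n)=o(n).
\]
The same count, using \eqref{i1}, shows that $\dim(U_1\cap V_1)$ and $\dim(U'_1\cap V_2)$ are $o(n)$. Thus $\Delta=o(n)$.

Now put $U=U_{D_i}$. The spaces $W_i+U+V_1$ and $V_1+V_2$ both contain $U+V_1$, so
\[
\dim(U+V_1)\le\dim(W_i+U+V_1)-H(W_i\mid V_1,V_2).
\]
The first term on the right is at most $2n+o(n)$, by \eqref{eq:got}. The second is at least $\dim\Theta_i$, since $\Theta_i\subseteq W_i+V_2$. Hence
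\[
\dim V_1-H(U\mid V_1)\ge x_in-o(n).
\]
Lemma~\ref{lem:round}(b) yields assignments of size $n+o(n)$, with defect $o(n)$ and $\nul D_i\ge x_in-o(n)$. By Lemma~\ref{lem:primal}, $x\in K_p$.

\emph{Sufficiency.} Take any assignment of size $n$ and defect $\varepsilon$. Let the first three messages be column vectors $m_1,m_2,m_3\in\F^n$. Send
\[
U_X=m_1-Xm_2,\quad U'_X=m_2-Xm_3,\quad U''_X=m_1-Xm_3,\quad T=m_1-Xm_2-Ym_3 .
\]
Let the message of session $\Theta_i$ be a vector $\theta_i$ in a fixed complement of the image of $D_i$. This complement has dimension $\nul D_i$. Send $W_i=D_im_2+\theta_i$. Then $W_i$ determines both $\theta_i$ and $D_im_2$, so $W_i$ and $U_{D_i}$ determine $m_1$.

In a test with message $z\in\F^n$, send $G=P_{\rm in}+z$ and $P_{\rm out}=G-z$. The terminal recovers $z$ if it can compute $P_{\rm in}$ from its list. It always can, except possibly for \eqref{i3} and the last inclusion in \eqref{i4}. There the errors are, up to sign, $(Z-XY)m_3$ and $(Z-X-Y)m_3$. They all vanish when $m_3$ is restricted to a subspace of codimension at most $\varepsilon$.

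We obtain a solution in which $V_3$ has rate at least $1-\varepsilon/n$, each $\Theta_i$ has rate $\nul D_i/n$, and all other rates are $1$. For $x\in K_p$, apply this to the assignments of Lemma~\ref{lem:primal}.
\end{IEEEproof}

\section{One network and one number of variables for all sets of primes}\label{sec:all}
A function $c$ from the primes to $[0,1]$ is \emph{upper semicomputable} if the set of pairs $(p,r)$ with $r$ rational and $r>c(p)$ is r.e. The next lemma places all functions, computable or not, inside one effective family.

\begin{lemma}\label{lem:family}
There is a decreasing effective family $K_p\subseteq[0,1]^3$ with the following property. For every function $c$ from the primes to $[0,1]$ there is $t\in[0,1]$ such that, for all primes $p$ and all $z\in[0,1]$,
\[
(t,1-t^2,z)\in K_p\iff z\le c(p).
\]
If $c$ is upper semicomputable, $t$ can be chosen rational.
\end{lemma}
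\begin{IEEEproof}
For a binary sequence $b=(b_1,b_2,\ldots)$ put
\[
t(b)=\sum_{j\ge1}2b_j3^{-j},\qquad c_b(p)=\sum_{i\ge1}b_{p^i}2^{-i}.
\]
If $b$ and $b'$ differ somewhere in the first $l$ places, then
\begin{equation}\label{eq:sep}
9^l\,(t(b)-t(b'))^2\ge1 .
\end{equation}
We define $K_p$ by inequalities in $(x,y,z)$ of the form
\[
z\le r+\Lambda\,(1+u^2-2ux-y),
\]
where $r,\Lambda,u$ are nonnegative rationals. After clearing denominators, these have the signs required of a decreasing family. At $(x,y)=(t,1-t^2)$ such an inequality reads
\begin{equation}\label{eq:bound}
z\le r+\Lambda\,(t-u)^2 .
\end{equation}
The list has two parts.
\begin{enumerate}
\item[(I)] For each $i\ge1$ and each finitely supported $b'$ with $b'_1=1$, take $u=t(b')$, $\Lambda=9^{p^i}$ and $r=c_{b'}(p)+2^{-i}$.
\item[(II)] Number all programs by $j=2,3,\ldots$. Whenever program $j$ prints a pair $(p,r)$ with $r\ge0$ rational, take this $r$, with $u=2\cdot3^{-j}$ and $\Lambda=9^j$.
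\end{enumerate}
This list is r.e., jointly in $p$.

Let $c$ be arbitrary. The prime powers $p^i$ are distinct and exceed $1$. So there is a sequence $b$ with $b_1=1$ and $c_b=c$. Put $t=t(b)$. By \eqref{eq:sep}, all bounds \eqref{eq:bound} of type (II) are at least $1$. The same holds for bounds of type (I) in which $b'$ differs from $b$ in the first $p^i$ places. For the remaining bounds we have $|c_{b'}(p)-c(p)|\le2^{-i}$, so they are at least $c(p)$.

On the other hand, fix $i$ and let $b'$ run through longer and longer truncations of $b$. The bounds then tend to $c(p)+2^{-i}$. Since $i$ is arbitrary, the infimum of all the bounds is exactly $c(p)$.

If $c$ is upper semicomputable, let program $j$ list the pairs with $r>c(p)$. Take $t=2\cdot3^{-j}$ instead. By \eqref{eq:sep}, all bounds other than those from program $j$ are at least $1$. Those from program $j$ have infimum $c(p)$.
\end{IEEEproof}

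\begin{theorem}\label{thm:main}
There are a multiple-unicast network $\mathcal N^*$, an integer $\nu$, and integer rank forms $L_0,L_1,L_2,L_3$ in $\nu$ variables with the following property. For every function $c$ from the primes to $[0,1]$ there is $t\in[0,1]$ such that, for every field $\F$ of characteristic $p$ and every $z\in[0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $z\le c(p)$.
\item[(ii)] $(1,\ldots,1,t,1-t^2,z)\in\mathcal R(\mathcal N^*,\F)$.
\item[(iii)] The inequality $L_0+tL_1+(1-t^2)L_2+zL_3\ge0$ is valid over $\F$.
\end{enumerate}
If $c$ is upper semicomputable, $t$ can be chosen rational.
\end{theorem}
\begin{IEEEproof}
Apply Theorems~\ref{thm:ineq} and~\ref{thm:net} to the family of Lemma~\ref{lem:family}.
\end{IEEEproof}

In particular, let $\mathcal P$ be any set of primes and let $0<\frac kn\le1$. Take $c=\frac kn$ on $\mathcal P$ and $c=0$ elsewhere. With the other rates fixed as in (ii), the last session achieves rate $\frac kn$ in the characteristics in $\mathcal P$, and no positive rate in the others.

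The rate vectors used here for the various sets $\mathcal P$ lie in one plane. This dimension is the least possible. Each capacity region meets a line in an interval, so along a line membership in it changes at most twice. For three primes, at most seven of the eight possible patterns can then occur.

\begin{corollary}\label{cor:ineq}
Let $\nu$ be as in Theorem~\ref{thm:main}, and let $\mathcal P$ be a set of primes.
\begin{enumerate}
\item[(a)] Some linear rank inequality in $\nu$ variables, with real coefficients, is valid over $\F$ if and only if the characteristic of $\F$ is in $\mathcal P$.
\item[(b)] Such an inequality with integer coefficients exists, in some number of variables, if and only if the set of primes outside $\mathcal P$ is r.e. When it exists, $\nu$ variables suffice.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (a), apply Theorem~\ref{thm:main} with $c$ the indicator function of $\mathcal P$ and $z=1$. If the complement of $\mathcal P$ is r.e., then $c$ is upper semicomputable. We may then take $t$ rational and clear denominators. Conversely, given an integer inequality, run through all primes $p$ and all arrangements of subspaces over $\F_p$. Print $p$ whenever a violation is found. This lists the complement of $\mathcal P$.
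\end{IEEEproof}

It follows that no characteristic is redundant on $\nu$ variables. For each prime $p$, some rank vector in characteristic $p$ lies outside the closed convex cone generated by all the other positive characteristics together.

We finish with the setting of \cite{dr1}, in which all sessions have a common rate.

\begin{corollary}\label{cor:cap}
Let $\frac kn$ be a positive rational number, and let $\mathcal P$ be a set of primes with r.e.\ complement. There is a multiple-unicast network whose linear capacity in characteristic $p$ equals $\frac kn$ for $p\in\mathcal P$, and is strictly smaller for $p\notin\mathcal P$. These capacities tend to $\frac kn$ as $p\to\infty$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:net} with $d=0$ and $\mathcal L=\{(p,-1):p\notin\mathcal P\}$. Then $K_p$ is nonempty exactly for $p\in\mathcal P$. The capacity is at most $1$, because the terminal of $V_1$ has one incoming edge. It therefore equals $1$ exactly for $p\in\mathcal P$.

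For any prime $p$, carry out the last part of the proof of Lemma~\ref{lem:primal} with $J=p-1$. A word of length at most $J$ has $p\mid a_1$ only if $a_1=0$, and then $Q\ge0$ by Lemma~\ref{lem:dio}. So the construction succeeds, whether or not $p\in\mathcal P$. The code in the proof of Theorem~\ref{thm:net} then shows that the capacity is at least $1-O((\kappa/\mu)^{p-1})$.

It remains to rescale. Replace every edge by $k$ parallel edges and every session by $n$ sessions. Join each new source to the old source, and the old terminal to each new terminal, by $k$ parallel edges. A new solution with message length $\alpha$ and block length $\ell$ gives an old solution with lengths $n\alpha$ and $k\ell$. Conversely, $kn$ copies of an old solution with lengths $\alpha\le\ell$ give a new solution with lengths $k\alpha$ and $n\ell$. Hence the capacity is multiplied by $\frac kn$.
\end{IEEEproof}

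Taking $\mathcal P$ empty gives a network with no best field: the supremum of its linear capacities is attained over no finite field.

\section{Conclusion}\label{sec:con}
We have shown that, on one fixed multiple-unicast network, the largest linear rate of a session can be any $[0,1]$-valued function of the characteristic, once the other rates are suitably fixed. We have also determined which sets of primes are validity sets of linear rank inequalities, for both real and integer coefficients. A bounded number of variables suffices in both cases. The size of $\mathcal N^*$ and the constant $\nu$ come from a Diophantine representation, and we have not tried to make them small.

In Theorem~\ref{thm:main} the other sessions are held exactly at their prescribed limiting rates, and in Corollary~\ref{cor:cap} the loss in the common rate tends to zero as $p$ grows. We do not settle whether the common-rate linear capacity of a fixed network must converge as $p\to\infty$.

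\begin{thebibliography}{99}
\bibitem{acly} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 4, 2000.
\bibitem{lyc} S.-Y. R. Li, R. W. Yeung, and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 2, 2003.
\bibitem{cz} J. Connelly and K. Zeger, ``Capacity and achievable rate regions for linear network coding over ring alphabets,'' arXiv:1706.01152.
\bibitem{insuff} R. Dougherty, C. Freiling, and K. Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 8, 2005.
\bibitem{poly} R. Dougherty, C. Freiling, and K. Zeger, ``Linear network codes and systems of polynomial equations,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 5, 2008.
\bibitem{raidey} B. K. Rai and B. K. Dey, ``On network coding for sum-networks,'' arXiv:0906.0695.
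\bibitem{dr1} N. Das and B. K. Rai, ``On fractional linear network coding solution of multiple-unicast networks,'' arXiv:1610.08004.
\bibitem{bkl} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011.
\bibitem{dfz15} R. Dougherty, E. Freiling, and K. Zeger, ``Characteristic-dependent linear rank inequalities with applications to network coding,'' arXiv:1401.2507.
\bibitem{dr2} N. Das and B. K. Rai, ``On the dependence of linear coding rates on the characteristic of the finite field,'' arXiv:1709.05970.
\bibitem{ps} V. Pe\~na and H. Sarria, ``Characteristic-dependent linear rank inequalities via complementary vector spaces,'' arXiv:1903.11587.
\bibitem{eh} D. M. Evans and E. Hrushovski, ``Projective planes in algebraically closed fields,'' \emph{Proc. London Math. Soc.}, vol. 62, 1991.
\bibitem{kpy} L. K\"uhne, R. Pendavingh, and G. Yashfe, ``Von Staudt constructions for skew-linear and multilinear matroids,'' arXiv:2012.07361.
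\bibitem{skew} ``Skew characteristic sets of matroids,'' arXiv:2612.26370.
\bibitem{sun} H. Sun, ``Linear rank cones are not polyhedral,'' arXiv:2612.07556.
\bibitem{chen} R. Chen, ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918.
\bibitem{univ} ``Universal linear images of entropy and rank cones,'' arXiv:2612.24922.
\bibitem{gauss} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{dz} R. Dougherty and K. Zeger, ``Nonreversibility and equivalent constructions of multiple-unicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 11, 2006.
\bibitem{mat} Yu. V. Matiyasevich, \emph{Hilbert's Tenth Problem}. Cambridge, MA: MIT Press, 1993.
\end{thebibliography}

\end{document}
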